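# A sharp limit for likelihood-tuned kernels in linear system identification

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much kernel-based impulse response estimation can gain from richer families of priors. A discrete-time system of order $m$, with poles of modulus at most $\rho<1$ and bounded sum of absolute residues, is driven by a well-conditioned input. Its output is observed at $n$ instants in white Gaussian noise. Suppose that marginal likelihood chooses among $N$ kernels, each with its own bias space and a free scale factor. If $m\to\infty$, $m=o(\ln n)$ and $\ln N=o(m\ln n)$, the smallest achievable worst-case squared output error, in units of the noise variance, is asymptotic in probability to

$$\frac{\ln n}{2\ln(1/\rho)+2m^{-2}\ln N}.$$

The stable spline kernel, with decay rate matched to $\rho$, attains the value for $N=1$. Improving on it by a constant factor requires $\ln N$ to be at least of order $m^2$. For families that are rational, of degree polynomial in $n$, in $d=o(m)$ hyperparameters, the optimal error has order $\min\{\ln n,m^2/d\}$, while parametric least squares has error $O(m)$. An example shows that the lower bound does not extend to arbitrary tuning rules.

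*Key words:* linear system identification; kernel-based methods; stable spline kernel; marginal likelihood; lower bounds; Blaschke products

## 1 Introduction

The subject of this paper is the estimation of a stable impulse response from a known input and $n$ noisy outputs. Pillonetto and De Nicolao [15] approach it by Gaussian regression. Their prior combines the stable spline kernel with an unpenalized *bias space* spanned by one exponential, and three hyperparameters are tuned by marginal likelihood. In their simulations, this estimator comes close to a prediction error method whose order is chosen by an oracle. They note that more exponentials could be placed in the bias space [15, Remark 6], and many richer families of priors have since been proposed [3,4,5]. We ask how much all such extensions can gain.

The answer must depend on the size of the family, because the best kernel for a given system is built from that system's own impulse response [4]. Three lines of earlier work come closest to the question.

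The first concerns rates and hyperparameter asymptotics. Minimax rates for exponentially decaying responses were studied in [11], and the sample complexity of stable spline estimators in [16]. A lower bound valid for all estimators cannot, however, separate kernel methods from parametric ones. Hyperparameter estimators were analyzed in [14] for impulse responses of fixed finite length.

The second gives lower bounds for linear estimators and Gaussian process regression [2,6,9]. The bounds in [9] hold for every kernel, but the kernel is fixed before the data are seen. Tuning makes the estimator nonlinear.

The third is approximation theory. Blaschke products describe the best single subspace for classes of analytic functions [8] and guide the choice of poles in rational orthogonal bases [12]. Approximation by the best of $N$ subspaces was introduced in [19]. These results do not account for a subspace being selected from noisy data.

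We obtain matching upper and lower bounds, including the constant, for an arbitrary family of $N$ kernels tuned by marginal likelihood. They hold in discrete time, for the output error, under the input and growth conditions of Section 2. To our knowledge, this trade-off was not previously known even up to constants.

The critical value of $\ln N$ turns out to be the *square* of the system order $m$. This has a direct consequence for rational families with a fixed number of hyperparameters. Once $m$ grows faster than $\sqrt{\ln n}$, no such family improves the leading term of the worst-case error of the stable spline kernel with matched decay rate. Parametric least squares, in contrast, is better by an unbounded factor whenever $m=o(\ln n)$.

Section 2 sets up the problem. Section 3 gives the lower bound and Section 4 the estimators attaining it. Section 5 restates the results in terms of the number of hyperparameters. Section 6 contains two examples and Section 7 concludes. All proofs are in the Appendix.

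## 2 Preliminaries

The measurements are

$$y=\Phi f+v,\qquad (\Phi f)_t=\sum_{k=0}^{t-1}f_ku_{t-k},\quad t=1,\dots,n, \tag{1}$$

where $v\sim\mathbf N(0,\sigma^2I)$. The variance is fixed, and we rescale $u$ and $y$ so that $\sigma=1$. The estimator need not know this value. Unmarked norms are Euclidean or operator norms, and $P_V$ is the orthogonal projector onto $V$. The error of an estimate is

$$\mathrm{Err}=\|\Phi(\hat f-f)\|^2 .$$

**Assumption 1** *There are constants $c_u,C_u>0$ and integers $T_n$ with $T_n/\ln n\to\infty$ such that*
$$c_un\|g\|^2\le\|\Phi g\|^2\le C_un\|g\|^2$$
*for every $g$ supported on $\{0,\dots,T_n-1\}$.*

This assumption is in force throughout. A Gaussian white input satisfies it with probability tending to one, with $T_n=\lceil\ln^2n\rceil$. Since no column of $\Phi$ is longer than the first, it implies $\|\Phi g\|\le\sqrt{C_un}\,\|g\|_1$ for every $g$.

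Fix $\rho\in(0,1)$. Put $\mathbb D_\rho=\{z\in\mathbb C:|z|\le\rho\}$ and $e_p=(p^k)_{k\ge0}$. We consider the systems

$$\mathcal F_m=\Big\{f\text{ real}:\ f=\sum_{j=1}^mc_je_{p_j},\quad p_j\in\mathbb D_\rho,\quad\sum_j|c_j|\le1\Big\}. \tag{2}$$

The normalization is of the atomic-norm type used in [18].

As in [15], a prior consists of a zero-mean Gaussian process plus a bias space $\mathrm{span}\{\psi_1,\dots,\psi_b\}$ whose coefficients have infinite variance. Let $K\succeq0$ be the covariance of the first $n$ samples of the process, divided by the assumed noise variance. We allow $K=0$ and $b=0$. In matrix expressions, $\Phi$ is $n\times n$.

Let $\Psi=[\Phi\psi_1,\dots,\Phi\psi_b]$ have full column rank, and let the columns of $U$ be an orthonormal basis of the orthogonal complement of its range. The posterior mean satisfies $\Phi\hat f=Sy$, where

$$I-S=U\,(I+U^T\Phi K\Phi^TU)^{-1}U^T. \tag{3}$$

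Thus $0\preceq S\preceq I$, and $S$ has $b$ unit eigenvalues. A *family* is a set of priors indexed by a hyperparameter $\xi\in\Xi$. It may depend on $n$, $m$, $\rho$ and the input, but not on $f$ or $v$.

**Definition 2** *A likelihood-type rule selects a minimizer of*

$$J(y;\xi,s)=\frac{y^T(I-S_\xi)y}{s^2}+(n-b_\xi)\ln s^2+\mathrm{pen}(\xi), \tag{4}$$

*where $\mathrm{pen}:\Xi\to(-\infty,\infty]$ is not identically infinite and does not depend on $y$. The noise level $s$ is either fixed at its true value or optimized over $(0,\infty)$ together with $\xi$.*

Minimizers are assumed to exist and to be selected measurably. Marginal likelihood, as in [15, eq. (18)], corresponds to

$$\mathrm{pen}=\ln\det M+\ln\det(\Psi^TM^{-1}\Psi),\qquad M=I+\Phi K\Phi^T. \tag{5}$$

Other penalties give maximum a posteriori tuning under any hyperprior on $\xi$, or a search restricted to a grid.

**Definition 3** *A family has size at most $N$ if there are $N$ ordered orthonormal bases of $\mathbb R^n$ with the following property. Every $S_\xi$ is within $1/n$, in operator norm, of a matrix that is diagonal in one of these bases, with entries $1\ge\tau_1\ge\dots\ge\tau_n\ge0$.*

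The definition builds on the ordered smoothers of [13]. By (3), rescaling $K$ preserves the eigenvectors of $S$ and their order. Hence $N$ priors, each with a free scale factor, form a family of size at most $N$. Continuous shape parameters are treated in Section 5.

Finally, set

$$L=\tfrac12\ln n,\qquad\gamma=\ln(1/\rho),\qquad D=\frac{L}{\gamma+m^{-2}\ln N}. \tag{6}$$

All limits are for $n\to\infty$. The main regime is

$$m\to\infty,\qquad m=o(\ln n),\qquad\ln N=o(m\ln n). \tag{7}$$

The order may grow arbitrarily slowly. The last two conditions together are equivalent to $m=o(D)$.

## 3 A lower bound for tuned kernel estimators

### 3.1 A random system of order $m$

For odd $m$, apply the following construction to $m-1$. For even $m$, let $\Delta_j$ be the disc of radius $m^{-2}$ centered at

$$z_j=(\rho-m^{-2})\,e^{i\pi(2j-1)/m},\qquad j=1,\dots,m.$$

For $j\le m/2$, draw $p_j$ uniformly from $\Delta_j$ and $c_j,c_j'$ uniformly from $[-1/m,1/m]$, all independently. Then

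$$f=\sum_{j\le m/2}\big(c_j\,\mathrm{Re}\,e_{p_j}+c_j'\,\mathrm{Im}\,e_{p_j}\big) \tag{8}$$

belongs to $\mathcal F_m$ for large $m$. Its law does not depend on the family of priors.

Our first result concerns a collection of about $N$ subspaces fixed in advance. Any of them that passes near $\Phi f$ must almost contain a space of dimension nearly $D$, taken from a short deterministic list.

**Proposition 4** *Assume (7) and fix $0<\eta<1/25$. There is a deterministic collection $\mathcal W$ of at most $D^{C_\eta}$ subspaces of $\mathbb R^n$, with dimensions between $(1-10\eta)D-2$ and $D$, that has the following property.*

*Let $\mathcal V$ be any deterministic collection of subspaces of $\mathbb R^n$ with $\ln|\mathcal V|\le\ln N+o(m^2+\ln N)$. With probability tending to one under (8), for every $V\in\mathcal V$ with $\mathrm{dist}(\Phi f,V)\le n^{\eta/2}$ there is $W\in\mathcal W$ such that*
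$$\mathrm{tr}\,[(I-P_V)P_W]\le m.$$

### 3.2 The effect of tuning

A fixed smoother that is nearly the identity on $W$ passes the noise in $W$ into its estimate. A smoother selected from the data might cancel that noise, and a union bound cannot exclude this when $\ln N$ is much larger than $D$.

Likelihood-type rules cannot produce such a cancellation. Up to a small correction for the estimated variance, their fitted output is a subgradient of a convex function of $y$. A volume comparison then gives the main result.

**Proposition 5** *Assume (7). For every family of size at most $N$, every likelihood-type rule and every $\varepsilon>0$,*

$$\mathbf P\big(\mathrm{Err}\le(1-\varepsilon)D\big)\to0,$$

*where $f$ is drawn from (8) independently of $v$. This remains true if the penalty in (4) depends measurably on $f$.*

**Remark 6** A penalty that is finite at only one point $\xi(f)$ describes an oracle that knows the system but not the noise. The bound therefore covers oracle tuning too.

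That model search can add degrees of freedom is a theme of [20]. The volume comparison used here adapts the contact-set argument behind the Alexandrov–Bakelman–Pucci estimate [1].

## 4 Estimators attaining the bound

### 4.1 Bias spaces of exponentials

The extension suggested in [15, Remark 6] is optimal, provided the exponentials are placed well.

**Proposition 7** *Assume (7) and let $\varepsilon>0$. There are at most $N$ priors, each with $K=0$ and a bias space of rational impulse responses with fixed poles in $\mathbb D_\rho$, such that marginal likelihood selection gives*

$$\sup_{f\in\mathcal F_m}\mathbf P_f\big(\mathrm{Err}>(1+\varepsilon)D\big)\to0.$$

Together, Propositions 5 and 7 identify $D$ as the optimal worst-case error.

The construction also explains the factor $m^{-2}$. With $N$ candidates, the $m$ poles can be located to precision about $N^{-1/m}$. If $r/m$ basis functions are placed near each pole, this precision reduces the approximation error by a factor of about $N^{-r/m^2}$, in addition to the usual $\rho^r$. The product equals $n^{-1/2}$ when $r=D$.

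### 4.2 The stable spline kernel

The sampled kernel of [15] is

$$K_\beta(j,k)=\tfrac12e^{-\beta(j+k+\max(j,k))}-\tfrac16e^{-3\beta\max(j,k)},$$

and its bias space is spanned by $(e^{-\beta k})_{k\ge0}$. Logarithmic rates for exponentially decaying responses are familiar [11,16]. For the comparison with Proposition 5 we need the constant.

**Proposition 8** *Fix $\beta=2\gamma/3$. Take $K=tK_\beta$ with the above bias space, and tune $t\in[L,n]$ by marginal likelihood, with known or estimated noise variance. For every $\varepsilon>0$,*

$$\mathbf P_f\big(\mathrm{Err}>(1+\varepsilon)L/\gamma\big)\to0$$

*uniformly over all $f$ with $|f_k|\le\rho^k$, and hence over every $\mathcal F_m$.*

Under (7), this single kernel is therefore asymptotically optimal among all likelihood-tuned families with $\ln N=o(m^2)$.

## 5 The number of hyperparameters

Fix a constant $A\ge2$.

**Definition 9** *A family is rational with $d$ hyperparameters, $1\le d\le n$, if $\Xi\subset\mathbb R^d$, $b$ is constant, and the entries of $K_\xi$ and $\Psi_\xi$ are ratios of polynomials in $\xi$ of degree at most $n^A$, with denominators that do not vanish on $\Xi$.*

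No bound is imposed on $\Xi$ or on the coefficients of the polynomials. The full stable spline family is rational in $(t,e^{-\beta})$. After similar changes of variable, so are the TC and DC kernels [4], sums of such kernels, and Laguerre bias spaces with an adjustable pole.

**Proposition 10** *A rational family with $d$ hyperparameters has size at most $n^{C_Ad}$. Consequently, the following statements hold for such families under likelihood-type tuning.*

*(i) Suppose $d=o(\ln n)$ and $d\ln n=o(m^2)$. For every family and every $\varepsilon>0$, there are systems $f=f^{(n)}\in\mathcal F_m$ with*
$$\mathbf P_f\big(\mathrm{Err}\le(1-\varepsilon)L/\gamma\big)\to0.$$

*(ii) Suppose $m\to\infty$, $m=o(\ln n)$ and $d=o(m)$. There are $c,C>0$, depending only on $\rho$ and $A$, such that every family has*
$$\mathrm{Err}\ge c\min\{\ln n,\;m^2/d\}$$
*with probability tending to one under (8). Conversely, some family tuned by marginal likelihood has $\mathrm{Err}\le C\min\{\ln n,m^2/d\}$ with probability tending to one, uniformly on $\mathcal F_m$.*

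For fixed $d$, the threshold is $m\asymp\sqrt{\ln n}$. Well below it, a single hyperparameter can bring the error down to $O(m^2)=o(\ln n)$. Well above it, the constant in Proposition 8 cannot be improved.

## 6 Examples

### 6.1 Parametric least squares

The lower bound reflects a limitation of tuned kernels, since the class $\mathcal F_m$ itself can be estimated more accurately.

**Proposition 11** *Let $m\to\infty$ and $m=o(\ln n)$. A minimizer of $\|y-\Phi g\|$ over $g\in\mathcal F_m$ has $\mathrm{Err}\le(8+o_P(1))m$, uniformly on $\mathcal F_m$.*

For example, take $m\sim(\ln n)^{2/3}$. Parametric least squares has error $O_P((\ln n)^{2/3})$. Every likelihood-tuned rational family with $o((\ln n)^{1/3})$ hyperparameters has worst-case error at least $(1-o(1))\ln n/(2\gamma)$.

### 6.2 A tuning rule outside Definition 2

**Proposition 12** *Let $m\to\infty$ and $m=o(\ln n)$. For every $\varepsilon>0$ there are a family of at most $n^{C_\varepsilon}$ priors and a data-dependent choice among them such that*
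$$\sup_{f\in\mathcal F_m}\mathbf P_f(\mathrm{Err}>\varepsilon L)\to0.$$

When $m^2/\ln n\to\infty$, this family has $D\sim L/\gamma$. Thus Proposition 5 is false for unrestricted selection rules, and no argument based only on the size of the family could prove it. The rule in this example first computes a parametric estimate and then picks a prior that imitates it.

## 7 Conclusions

For the class (2), under Assumption 1 and the growth conditions (7), formula (6) gives the exact asymptotic benefit of enlarging a likelihood-tuned family of priors. Bias spaces of exponentials realize all of it. The stable spline kernel is already optimal when $\ln N=o(m^2)$, and no rational family with $o(m)$ hyperparameters reaches the parametric error.

The results are asymptotic and concern the output error on the identification data. Proposition 8 fixes $\beta$ from $\rho$, and we do not claim the same constant when $\beta$ is tuned. The lower bound does cover that case. Cross-validation, fully Bayesian averaging over hyperparameters and continuous-time systems are not treated.

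## Appendix

Constants $c,C>0$ depend only on $\rho,c_u,C_u$, and further dependence is shown by subscripts. We write $x=\Phi f$ and take $n$ large. Real subspaces are complexified when they are compared with complex vectors.

### Rational subspaces

For a list $a=(a_1,\dots,a_r)$ in $\mathbb D_\rho$, with repetitions allowed, put

$$B_a(z)=\prod_i\frac{z-a_i}{1-\bar a_iz}.$$

Let $\mathcal M_a$ be the $r$-dimensional space of complex sequences $g$ whose transform $Z_g(z)=\sum_kg_kz^{-k-1}$ equals $Q(z)/\prod_i(z-a_i)$ with $\deg Q<r$. Let $P_a$ be the orthogonal projector onto $\Phi\mathcal M_a$. Writing $a\cup a'$ for concatenation, we have $\mathcal M_a+\mathcal M_{a'}\subset\mathcal M_{a\cup a'}$.

The annihilator of $\mathcal M_a$ consists of the Taylor sequences of the functions in $B_aH^2$, where $H^2$ is the Hardy space of the unit disc. Hence

$$\mathrm{dist}(e_z,\mathcal M_a)=|B_a(z)|\,(1-|z|^2)^{-1/2},\qquad|z|<1. \tag{9}$$

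Let $\Gamma$ be the circle of radius $\rho_1=(1+\rho)/2$. For $g\in\mathcal M_a$, the function $Z_gB_a$ lies in $H^2$ and has norm $\|g\|$. Therefore

$$g=\frac1{2\pi i}\oint_\Gamma Z_g(z)\,e_z\,dz,\qquad|Z_g|\le\frac{C\|g\|}{|B_a|}\ \text{ on }\Gamma. \tag{10}$$

In particular, $|g_k|\le C^{r+1}\rho_1^k\|g\|$. If $r=O(L)$, the $\ell^1$ norm of the part of $g$ with $k\ge T_n$ is thus $o(\|g\|)$, uniformly in $a$. Assumption 1 then gives

$$cn\|g\|^2\le\|\Phi g\|^2\le Cn\|g\|^2,\qquad g\in\mathcal M_a. \tag{11}$$

**Lemma 13** *Let $r\to\infty$ with $r=O(L)$, and fix $0<\eta<1/2$. To every list $a$ of length $r$ one can assign lists $a^\pm$ of lengths $r\pm\lceil\eta r\rceil$, taken from a fixed collection of at most $r^{C_\eta}$ lists, so that*

$$\|(I-P_a)P_{a^-}\|+\|(I-P_{a^+})P_a\|\le Ce^{-c\eta r}.$$

*Proof.* For $z\in\Gamma$ and $p\in\mathbb D_\rho$, the function $\ln|(z-p)/(1-\bar pz)|$ is at most some $-2c<0$ and is uniformly Lipschitz in $p$. Choose a finite net of $\mathbb D_\rho$, containing $0$, so fine that rounding $p$ to it changes this function by at most $c\eta$.

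Round all entries of $a$. Delete $\lceil\eta r\rceil$ of them to obtain $a^-$, or append that many zeros to obtain $a^+$. Up to order, these lists are determined by the multiplicities of the net points, which gives the count.

On $\Gamma$, both $|B_a/B_{a^-}|$ and $|B_{a^+}/B_a|$ are at most $e^{-c\eta r}$. By (9) and (10), for any two lists $a',a''$ and $g\in\mathcal M_{a'}$,

$$\mathrm{dist}(g,\mathcal M_{a''})\le C\|g\|\max_\Gamma|B_{a''}/B_{a'}|.$$

Applying (11) on $\mathcal M_{a'\cup a''}$ proves the claim. ∎

**Lemma 14** *If $r\to\infty$ and $r=O(L)$, then $\sup_a\big|\|P_av\|^2-r\big|=o_P(r)$, where $a$ ranges over all lists of length $r$.*

*Proof.* Let $X$ be the supremum of $\|P_av\|$ over lists of length at most $3r$. By (10) and (11), a unit vector $\Phi g$ in any of the corresponding spaces satisfies

$$\sqrt n\,|g_k|\le C\min\{1,C^{3r+1}\rho_1^k\}.$$

Expanding $\langle\Phi g,v\rangle$ over the columns of $\Phi$ gives $\mathbf EX\le Cr$. The approximation errors in Lemma 13 lie in $\Phi\mathcal M_{a\cup a^\pm}$, so

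$$\|P_{a^-}v\|-Ce^{-c\eta r}X\le\|P_av\|\le\|P_{a^+}v\|+Ce^{-c\eta r}X.$$

For a fixed orthogonal projector $P$ of rank $k$, the function $\|Pv\|$ is 1-Lipschitz in $v$ and has mean square $k$. Gaussian concentration and a union bound give

$$\|P_{a^\pm}v\|=(r\pm\lceil\eta r\rceil)^{1/2}+O_P(\sqrt{\ln r})$$

simultaneously over the collection. Since $\eta$ is arbitrary, the lemma follows. ∎

We also use the Green function of the unit disc,

$$G(z,w)=\ln\Big|\frac{1-\bar wz}{z-w}\Big|\ge0,$$

and Frostman's theorem for it [17, Section II.5]. The theorem states that if a compact subset $E$ of the open unit disc carries a probability measure $\mu$ with energy $\iint G\,d\mu\,d\mu\le\mathcal E<\infty$, then $E$ carries a probability measure $\mu_E$ with $\int G(z,w)\,d\mu_E(z)\le\mathcal E$ for all $|w|<1$. Integrating $-\ln|B_a|$ against $\mu_E$ gives

$$\max_E|B_a|\ge e^{-r\mathcal E}\quad\text{for every list }a\text{ of length at most }r. \tag{12}$$

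A *Fekete list* in $E$ minimizes $\sum_{i\ne j}G(a_i,a_j)$ among lists in $E$ of its length. If $E$ is infinite, its entries are distinct. Let $B^{(j)}$ be the Blaschke product with $a_j$ omitted. Minimality implies

$$|B^{(j)}(a_j)|=\max_E|B^{(j)}|. \tag{13}$$

### Proof of Proposition 4

We take $m$ even, since replacing $m$ by $m-1$ affects only the $o(1)$ terms. Put $r=\lfloor(1-9\eta)D\rfloor$ and $r'=r-\lceil\eta r\rceil$.

For each list $a^-$ of Lemma 13, the real symmetric matrix $P_{a^-}+\overline{P_{a^-}}$ dominates $P_{a^-}$. It therefore has at least $r'$ eigenvalues that are at least one. Let $W$ be the span of $r'$ leading real eigenvectors, so that

$$P_W\preceq P_{a^-}+\overline{P_{a^-}}. \tag{14}$$

These spaces form $\mathcal W$. Their number and dimensions are as claimed.

*Step 1: a subspace near the output is near most modes, after a small enlargement.* Fix $V\in\mathcal V$ and set $V_0=V$. For $j=1,\dots,m/2$, call $j$ a *miss* if $\mathrm{dist}(\Phi e_{p_j},V_{j-1})>n^\eta$. At a miss, form $V_j$ by adjoining the real and imaginary parts of $\Phi e_{p_j}$. Otherwise put $V_j=V_{j-1}$.

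Condition on the poles, and suppose there are at least $q=\lceil\eta m\rceil$ misses. At each of the first $q$, one of the two adjoined vectors has distance at least $n^\eta/\sqrt2$ from $V_{j-1}$. The projections of these $q$ vectors onto $V^\perp$ span a parallelepiped of volume at least $(n^\eta/\sqrt2)^q$.

Condition also on all coefficients in (8) except those of these $q$ vectors, whose joint density is at most $(m/2)^q$. A $q$-dimensional ball of radius $n^{\eta/2}$ has volume at most $(2n^{\eta/2})^q$. Hence the conditional probability that $\mathrm{dist}(x,V)\le n^{\eta/2}$ is at most

$$(\sqrt2\,m\,n^{-\eta/2})^q\le e^{-\eta^2mL/2}.$$

By (7), $\ln|\mathcal V|=o(mL)$. So, with probability tending to one, every $V\in\mathcal V$ within $n^{\eta/2}$ of $x$ has fewer than $\eta m$ misses.

*Step 2: the well-approximated poles occupy a large set.* For $\Omega\subset\{1,\dots,m/2\}$, let $V_\Omega$ be spanned by $V$ and the real and imaginary parts of $\Phi e_{p_j}$, $j\in\Omega$. Put

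$$E_\Omega=\{p\in\mathbb D_\rho:\mathrm{dist}(\Phi e_p,V_\Omega)\le n^\eta\},\qquad\theta_j=\frac{\mathrm{area}(E_\Omega\cap\Delta_j)}{\mathrm{area}(\Delta_j)}.$$

The set $E_\Omega$ is compact and invariant under conjugation. Below, $j\notin\Omega$ refers to indices $j\le m/2$.

Given the poles indexed by $\Omega$, the probability that all the others lie in $E_\Omega$ is $\prod_{j\notin\Omega}\theta_j$. Let $H=\ln|\mathcal V|+m$. The probability that they all lie there while this product is below $e^{-H}$ is at most $e^{-H}$. Summing over $V$ and $\Omega$ gives at most $2^{m/2}e^{-m}\to0$.

If $\Omega$ is the actual set of misses, all the other poles do lie in $E_\Omega$. Thus, with probability tending to one, every $V\in\mathcal V$ within $n^{\eta/2}$ of $x$ has a set $\Omega$ with

$$|\Omega|<\eta m,\qquad\sum_{j\notin\Omega}\ln(1/\theta_j)\le H. \tag{15}$$

Fix such $V$ and $\Omega$. The rest of the proof is deterministic.

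*Step 3: an energy bound.* Let $\mu$ be the average of the normalized area measures on the sets $E_\Omega\cap\Delta_j$, $j\notin\Omega$, and on their conjugates. There are at least $(1-2\eta)m$ such pieces.

By rearrangement, the mean of $-\ln|z-w|$ over $w$ in a set of area $\pi R^2$ is at most $\ln(1/R)+1/2$. The self-energy of the $j$-th piece is therefore at most $\frac12\ln(1/\theta_j)+2\ln m+2$. By (15), the self-energies sum to at most $H+O(m\ln m)$.

For the mutual energies, write $\rho'=\rho-m^{-2}$. The centers satisfy

$$\prod_{i\ne j}|z_i-z_j|=m\rho'^{\,m-1},\qquad\prod_{i\ne j}|1-\bar z_iz_j|=\frac{1-\rho'^{\,2m}}{1-\rho'^{\,2}}\le m$$

for each fixed $j$. Summing over ordered pairs gives $\sum_{i\ne j}G(z_i,z_j)\le m^2\ln(1/\rho')$.

The centers are at least $c/m$ apart, so moving two of them within their discs changes $G$ by $O(1/m)$. Since $G\ge0$, omitting discs only decreases the sum. The mutual energies thus total at most $\gamma m^2+O(m)$, and $\mu$ has energy at most

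$$\mathcal E=\frac{\gamma m^2+H+O(m\ln m)}{(1-2\eta)^2m^2}\le\frac{1+o(1)}{(1-2\eta)^2}\,\frac LD.$$

It follows that $r\mathcal E\le(1-4\eta)L$, that is, $e^{r\mathcal E}\le n^{1/2-2\eta}$.

*Step 4: $V$ almost contains a member of $\mathcal W$.* Let $a$ be a Fekete list of length $r$ in $E_\Omega$, and let $g=\sum_j\alpha_je_{a_j}$. The Taylor sequence of $B^{(j)}$ has norm one, and its bilinear pairing with $g$ is $\alpha_jB^{(j)}(a_j)$. By (12) and (13), $|\alpha_j|\le e^{r\mathcal E}\|g\|$. Hence

$$\mathrm{dist}(\Phi g,V_\Omega)\le r\,n^{1/2-\eta}\|g\|\le Crn^{-\eta}\|\Phi g\|.$$

Lemma 13 now gives $\|(I-P_{V_\Omega})P_{a^-}\|\le Crn^{-\eta}+Ce^{-c\eta r}$. The square of this bound is $o(1/r)$. By (14), the space $W$ associated with $a^-$ satisfies $\mathrm{tr}[(I-P_{V_\Omega})P_W]=o(1)$.

Finally, $P_{V_\Omega}-P_V$ is a projector of rank less than $2\eta m$. So $\mathrm{tr}[(I-P_V)P_W]\le2\eta m+o(1)\le m$. ∎

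### Proof of Proposition 5

We may assume $\varepsilon<1$. Choose $\eta<1/25$ so small that

$$\eta^{-12\eta}\big(\sqrt{1-\varepsilon}+3\eta\big)^2<1-11\eta. \tag{16}$$

Put $\Lambda=\ln N+\ln n=O(L^2)$ and $\kappa=n^{-1/5}$. Denote the selected smoother and noise level by $\hat S$ and $\hat s$, and let $e=\hat Sy-x$.

*Step 1: consequences of a small error.* Fix $f$, and note that $\|x\|\le C\sqrt n$. In any of the $N$ bases of Definition 3, write $v_i$ and $x_i$ for the coordinates of $v$ and $x$. By Chernoff bounds, with probability tending to one uniformly in $f$,

$$\sum_{i\le k}v_i^2\le2k+C\Lambda,\qquad\sum_{i\le k}v_i^2\,\mathbf 1\{v_ix_i\le0\}\ge\frac k4-C\Lambda \tag{17}$$

in all bases and for all $k\le n$. For the second inequality, the summands are independent and nonnegative, with mean at least $1/2$ and second moment at most $3$. We may also assume that $|\|v\|^2-n|$ and $|\langle x,v\rangle|$ are at most $n^{3/4}$.

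Suppose that $\|e\|^2\le D$. Let $S'=\mathrm{diag}(\tau_i)$ approximate $\hat S$ as in Definition 3. The vector $e'=S'y-x$ satisfies $\|e'\|^2\le2D\le C\Lambda$, and

$$e_i'=\tau_iv_i-(1-\tau_i)x_i.$$

If $v_ix_i\le0$, then $e_i'^2\ge\tau_i^2v_i^2$. The $\tau_i^2$ are nonincreasing and at most one. Summation by parts in (17) therefore gives first $\sum_i\tau_i^2\le C\Lambda$ and then $\|S'v\|^2\le C\Lambda$.

In particular, at most $C\Lambda$ of the $\tau_i$ are at least $1-\eta$. Round their number up to a multiple $k$ of $\lceil\eta D\rceil$, and let $V$ be the span of the first $k$ basis vectors. Then

$$\mathrm{dist}(x,V)\le\eta^{-1}\big(\|S'v\|+\|e'\|\big)\le n^{\eta/2}.$$

All spaces $V$ that can arise lie in a deterministic collection $\mathcal V$ of cardinality at most $N(2+C\Lambda/(\eta D))$. Since $\Lambda/D\le(2+\ln N)(\gamma+\ln N)$, Proposition 4 applies to $\mathcal V$.

Now $I-S'$ is dominated by the sum of $I-P_V$, $\eta I$ and a projector of rank at most $\eta D$. Recall that $m=o(D)$. Outside an event of vanishing probability, a small error therefore implies

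$$\mathrm{tr}[(I-\hat S)P_W]\le3\eta D\quad\text{for some }W\in\mathcal W. \tag{18}$$

The selected bias space has dimension $b\le C\Lambda$, because $S'$ has at least $b$ eigenvalues that are at least $1-1/n$. If the noise level is optimized, then

$$\hat s^2=\frac{y^T(I-\hat S)y}{n-b}=\frac{\langle x+v,\,v-e\rangle}{n-b}=1+O(n^{-1/4}).$$

Whether it is optimized or fixed, we obtain

$$|\hat s^2-1|\le\kappa. \tag{19}$$

*Step 2: a convex function.* Fix $f$ and $W\in\mathcal W$. Write $v=w+w^\perp$ with $w\in W$, and condition on $w^\perp$. Let $\mathcal A$ be the set of $w$ for which $\|w\|\le2\sqrt D$, $\|e\|^2\le(1-\varepsilon)D$, (19) holds, and (18) holds with this $W$. We bound the Gaussian measure of $\mathcal A$, which we may assume nonempty.

For $w\in\mathcal A$, let $(\xi_w,s_w)$ be the selected pair. Put

$$\vartheta_w=\frac{1-\kappa}{s_w^2}\in[1-2\kappa,1],\qquad R_w=I-\vartheta_w(I-S_{\xi_w}).$$

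Then $S_{\xi_w}\preceq R_w\preceq I$. For $z\in W$, let $y_z=x+w^\perp+z$ and define

$$q_w(z)=\tfrac12\|y_z\|^2-\tfrac{1-\kappa}2J(y_z;\xi_w,s_w)-\langle x,z\rangle+\tfrac\eta2\|z\|^2.$$

This quadratic has Hessian $H_w+\eta I$, where $H_w$ is the compression of $R_w$ to $W$. The eigenvalues $h_i$ of $H_w$ lie in $[0,1]$, and $\sum_i(1-h_i)\le3\eta D$ by (18). Since $h+\eta\ge h+(1-h)\eta\ge\eta^{1-h}$ for $h\in[0,1]$,

$$\det(H_w+\eta I)\ge\eta^{3\eta D}. \tag{20}$$

Moreover,

$$\zeta_w:=\nabla q_w(w)=\vartheta_wP_We+(1-\vartheta_w+\eta)w,$$

so that

$$\|\zeta_w\|\le R:=\big(\sqrt{1-\varepsilon}+3\eta\big)\sqrt D. \tag{21}$$

Let $\varphi=\sup_{w\in\mathcal A}q_w$. Because the rule minimizes $J$, we have $\varphi(w)=q_w(w)$ for every $w\in\mathcal A$. The gradients of the $q_w$ are uniformly bounded on bounded sets, so $\varphi$ is finite everywhere. It is $\eta$-strongly convex, and its Legendre transform $\varphi^*$ therefore has a Lipschitz gradient.

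*Step 3: comparison of volumes.* From $\varphi\ge q_w$ we get $\varphi^*\le q_w^*$. Equality holds at $\zeta_w$, because

$$q_w^*(\zeta_w)=\langle\zeta_w,w\rangle-\varphi(w)\le\varphi^*(\zeta_w).$$

Hence $\nabla\varphi^*(\zeta_w)=w$. If $\nabla\varphi^*$ is differentiable at $\zeta_w$, we also have

$$0\preceq\nabla^2\varphi^*(\zeta_w)\preceq(H_w+\eta I)^{-1}.$$

Let $Z$ be the set of points in the ball of radius $R$ in $W$ at which $\nabla\varphi^*$ either is not differentiable or has Jacobian determinant at most $\eta^{-3\eta D}$. By (20) and (21), $\mathcal A\subset\nabla\varphi^*(Z)$.

A Lipschitz map $F$ of a Euclidean space into itself is differentiable almost everywhere and satisfies $\mathrm{vol}\,F(Z)\le\int_Z|\det F'|$ [7]. Thus the volume of $\mathcal A$ is at most $\eta^{-3\eta D}$ times that of the ball of radius $R$. As $\dim W\ge D/2$, it is at most the volume of the ball of radius $\eta^{-6\eta}R$.

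Among sets of given volume, the centered ball has the largest standard Gaussian measure. By (16) and $\dim W\ge(1-10\eta)D-2$,

$$\mathbf P(w\in\mathcal A\mid f,w^\perp)\le\mathbf P\big(\chi^2_{\dim W}\le(1-11\eta)D\big)\le e^{-c_\eta D}.$$

Also $\mathbf P(\|w\|>2\sqrt D)\le e^{-cD}$. Summing both bounds over the at most $D^{C_\eta}$ members of $\mathcal W$, and using Step 1, completes the proof. ∎

### Proof of Proposition 7

Fix $0<\eta<\min\{1/4,\varepsilon/4\}$ and put $\delta=\min\{1,16N^{-1/m}\}$.

*Step 1: at most $N$ pole regions.* If $\delta=1$, use the single region $E=\mathbb D_\rho$. Otherwise, round the poles of $f\in\mathcal F_m$ to the lattice $\delta\mathbb Z+i\delta\mathbb Z$, symmetrically under conjugation. There are $m_1$ real poles and $m_2$ conjugate pairs, with $m_1+2m_2\le m$. Each real coordinate takes at most $4/\delta$ rounded values, so the number of configurations is at most

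$$(m+1)^2(4/\delta)^m\le(16/\delta)^m=N.$$

For each nonempty configuration that occurs, let $E$ be the set of points of $\mathbb D_\rho$ within $\delta$ of it. In both cases, each region is compact, infinite, invariant under conjugation and covered by at most $m$ discs of radius $\delta$. The poles of any $f\in\mathcal F_m$ lie in one region.

*Step 2: a small Blaschke product on each region.* Put $t=\rho^\eta$. For $|\zeta|,|\omega|\le1$,

$$G(\rho\zeta,\rho\omega)=\gamma+\sum_{l\ge1}\frac{t^{2l}-\rho^{2l}}l\,\mathrm{Re}\big[(\zeta\bar\omega)^l\big]+\ln\frac{|1-t^2\zeta\bar\omega|}{|\zeta-\omega|}.$$

The series is a positive semidefinite kernel bounded by $C_\eta$. The last term is always at least $\ln t=-\eta\gamma$, because $G(t\zeta,t\omega)\ge0$. If $\rho\zeta$ and $\rho\omega$ lie in the same disc of radius $\delta$, it is also at least $m^{-1}\ln N-C_\eta$.

Take a Fekete list of length $k=\lceil(1+3\eta)D/2\rceil$ in $E$, and assign each entry to one covering disc. At least $k^2/m-k$ ordered pairs of distinct entries share a disc. Therefore

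$$\sum_{i\ne j}G(a_i,a_j)\ge k(k-1)(1-\eta)\gamma-C_\eta k+\Big(\frac{k^2}m-k\Big)\Big(\frac{\ln N}m-C_\eta\Big)_+ .$$

Since $m\to\infty$ and $k/m\to\infty$, the right side is at least $(1-\eta-o(1))k^2L/D$. So some $j$ has $|B^{(j)}(a_j)|\le e^{-L/2}$. By (13), $|B^{(j)}|\le e^{-L/2}$ on all of $E$.

Let $a$ now denote the list consisting of the other $k-1$ entries and their conjugates. Its length is $r=2k-2\le(1+3\eta)D$, and $|B_a|\le n^{-1/2}$ on $E$. By (9) and (11), every $f\in\mathcal F_m$ with poles in $E$ satisfies

$$\|(I-P_a)x\|\le C. \tag{22}$$

*Step 3: selection.* For each region, take the real sequences in $\mathcal M_a$ as the bias space, with a basis such that $\Psi^T\Psi=I$, and put $K=0$. All these priors have the same $b$, and the penalty (5) vanishes. Marginal likelihood thus minimizes

$$\|(I-P_a)y\|^2=\|v\|^2+\|h_a\|^2+2\langle h_a,v\rangle-\|P_av\|^2,\qquad h_a=(I-P_a)x.$$

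Let $p$ be a list of length $m$ containing the poles of $f$. The vector $h_a$ lies in $\Phi\mathcal M_{a\cup p}$ and is orthogonal to $\Phi\mathcal M_a$. Apply Lemma 14 with lengths $r$ and $r+m$. Uniformly in $a$ and $f$, it gives $\|P_av\|^2=r+o_P(D)$ and

$$|\langle h_a,v\rangle|\le\|h_a\|\big(\|P_{a\cup p}v\|^2-\|P_av\|^2\big)^{1/2}=\|h_a\|\,o_P(\sqrt D).$$

Comparing the selected list $\hat a$ with one satisfying (22) yields $\|h_{\hat a}\|^2=o_P(D)$. Hence $\mathrm{Err}=\|h_{\hat a}\|^2+\|P_{\hat a}v\|^2=r+o_P(D)$. ∎

### Proof of Proposition 8

For $\beta=2\gamma/3$,

$$K_\beta(j,k)=\rho^{j+k}\Big(\tfrac12e^{-\beta|j-k|/2}-\tfrac16e^{-3\beta|j-k|/2}\Big).$$

As a function of a continuous lag, the bracket has Fourier transform

$$\frac{\beta^3}{(\omega^2+\beta^2/4)(\omega^2+9\beta^2/4)}.$$

Its periodization is bounded above and below by positive constants, so

$$c\,\mathrm{diag}(\rho^{2k})\preceq K_\beta\preceq C\,\mathrm{diag}(\rho^{2k}).$$

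Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $U^T\Phi K_\beta\Phi^TU$. Separate the first $i$ columns of $\Phi$ and bound the contribution of the others by its trace. This gives $\mu_{i+1}\le Cn\rho^{2i}$. Assumption 1 and interlacing give $\mu_i\ge cn\rho^{2i}$ for $i<T_n$. The upper bound implies that, for $t\ge1$,

$$\mathrm{tr}\,S_t\le\big(L+\tfrac12\ln t\big)/\gamma+C. \tag{23}$$

Let $k_0=\lceil L/\gamma\rceil$, and let $g$ be the truncation of $f$ to $k<k_0$. By the variational form of (3), for $t\ge L$,

$$x^T(I-S_t)x\le\|\Phi(f-g)\|^2+t^{-1}g^TK_\beta^{-1}g\le Cn\rho^{2k_0}+Ck_0/L\le C. \tag{24}$$

The function $Q(t)=y^T(I-S_t)y$ is nonincreasing. By (23) and (24),

$$Q(L)-Q(n)\le2x^T(I-S_L)x+2v^TS_nv=O_P(L).$$

Also $Q(n)\ge\frac12v^T(I-S_n)v-C\ge n/3$ with probability tending to one. Up to a constant, the data term of the criterion is $Q(t)$ for known variance and $(n-1)\ln Q(t)$ for estimated variance. In both cases it varies by $O_P(L)$ over $[L,n]$.

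The penalty (5) equals $\sum_i\ln(1+t\mu_i)$ plus a constant. Since $L\mu_i\ge1$ for $i\le k_0$,

$$\mathrm{pen}(t)-\mathrm{pen}(L)\ge k_0\ln\frac t{2L},\qquad t\ge L.$$

Thus $\hat t=O_P(L)$, and $\hat t\le L^2$ with probability tending to one. On that event,

$$\sqrt{\mathrm{Err}}\le\|(I-S_{\hat t})x\|+\|S_{\hat t}v\|\le C+(v^TS_{L^2}v)^{1/2}.$$

By (23), the last quadratic form has mean at most $(1+o(1))L/\gamma$ and variance $O(L)$. All bounds are uniform in $f$. ∎

### Proof of Proposition 10

We use Warren's theorem [21] in the form given in [10]: $\nu\ge d$ real polynomials of degree at most $k$ in $d$ variables take at most $(8ek\nu/d)^d$ sign vectors in $\{-,0,+\}^\nu$.

Formula (3) is equivalent to

$$I-S=M^{-1}-M^{-1}\Psi(\Psi^TM^{-1}\Psi)^{-1}\Psi^TM^{-1}.$$

Clearing denominators and applying Cramer's rule gives $(S_\xi)_{ij}=Q_{ij}(\xi)/Q_0(\xi)$. Here the polynomials have degree at most $n^{C_A}$, and $Q_0\ne0$ on $\Xi$. Consider the polynomials

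$$Q_0\,(Q_{ij}-l\,n^{-2}Q_0),\qquad1\le i,j\le n,\quad l\in\mathbb Z,\ |l|\le n^2.$$

After enlarging $C_A$, they take at most $n^{C_Ad}$ sign vectors. Two smoothers with the same sign vector differ by at most $n^{-2}$ in each entry, and hence by at most $1/n$ in norm. Ordered eigenbases of one representative per sign vector establish the size bound.

For (i), put $m'=\min\{m,\lceil d^{1/4}(\ln n)^{3/4}\rceil\}$. Then $m'=o(\ln n)$ and $d\ln n=o(m'^2)$. With $N=n^{C_Ad}$, condition (7) holds for $m'$, and $D\sim L/\gamma$. Apply Proposition 5 and use $\mathcal F_{m'}\subset\mathcal F_m$.

For (ii), condition (7) holds whenever $\ln N\asymp d\ln n$, and then $D\asymp\min\{\ln n,m^2/d\}$. The lower bound follows from Proposition 5. For the upper bound, take the priors of Proposition 7 with $N=n^d$ and index them by $\Xi=\{1,\dots,n\}^d$, allowing repetitions. Lagrange interpolation expresses the entries of $\Psi_\xi$ as polynomials of degree at most $dn\le n^2$. ∎

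### Proof of Proposition 11

A minimizer $\bar f$ exists by compactness, and $\bar f-f\in\mathcal M_a$ for a list $a$ of length $2m$. With $e=\Phi(\bar f-f)$, optimality gives

$$\|e\|^2\le2\langle e,v\rangle\le2\|e\|\,\|P_av\|.$$

Lemma 14 then yields $\|e\|^2\le(8+o_P(1))m$. ∎

### Proof of Proposition 12

Let $V_0$ be the span of the first $k_0=\lceil L/\gamma\rceil$ columns of $\Phi$. Every element of $\Phi\mathcal F_m$ is within $C$ of $V_0$. Fix a small $\eta$ and an $\eta$-net of the unit sphere of $V_0$ with at most $(3/\eta)^{k_0}$ points.

The family consists of the projectors onto $\{0\}$ and onto the hyperplanes of $V_0$ with nonzero normal $\omega_0+\tau\omega_1$. Here $\omega_0,\omega_1$ range over the net and $\tau\in n^{-1}\mathbb Z\cap[-1,1]$. There are at most $n^{C_\eta}$ of them, and each comes from a bias space with $K=0$.

Let $\bar f$ be the estimate of Proposition 11, and put

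$$\bar x=P_{V_0}\Phi\bar f,\qquad z=P_{V_0}y-\bar x.$$

Then $\|\bar x-x\|=o_P(\sqrt L)$, and $\|z\|\le C\sqrt L$ with probability tending to one. If $\|\bar x\|\le\eta\sqrt L$, select $\{0\}$, which gives $\sqrt{\mathrm{Err}}\le(\eta+o_P(1))\sqrt L$.

Otherwise, note that $\Phi\bar f-\bar x$ has norm at most $C$ and lies in $\Phi\mathcal M_a$ for a list of length $m+k_0$. Lemma 14 gives

$$|\langle v,\bar x\rangle|\le(\|\bar x\|+C)\,O_P(\sqrt m)+O_P(\sqrt L).$$

Hence the component of $z$ along $\bar x$ has norm $o_P(\sqrt L)$.

Choose a unit vector $\omega_*\in V_0$ orthogonal to $\bar x$ with $z\in\mathrm{span}\{\bar x,\omega_*\}$. Take net points $\omega_0$ and $\omega_1$ within $\eta$ of $\omega_*$ and $\bar x/\|\bar x\|$, respectively. Some real $\tau$ with $|\tau|\le2\eta$ makes $\omega_0+\tau\omega_1$ orthogonal to $\bar x$. Round $\tau$ to $n^{-1}\mathbb Z$ and normalize. Since $\|\bar x\|\le C\sqrt n$, the resulting unit normal $\omega$ satisfies $\|\omega-\omega_*\|\le C\eta$ and $|\langle\omega,\bar x\rangle|\le1$.

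Select this hyperplane. The fitted output is $(I-\omega\omega^T)(\bar x+z)$, and its distance from $\bar x$ is at most $(C\eta+o_P(1))\sqrt L$. Taking $\eta$ small enough in terms of $\varepsilon$ completes the proof. ∎
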